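# The Broadcast Incremental Power Heuristic Has a Smaller Worst-Case Ratio than the Minimum Spanning Tree Heuristic in the Plane

Claude

*Autonomous unpublished manuscript*

The Broadcast Incremental Power (BIP) heuristic is the usual benchmark for minimum-energy broadcasting in wireless ad hoc networks. It outperforms the minimum spanning tree (MST) heuristic in experiments, yet its best known guarantee is the factor 6 inherited from that heuristic, for which 6 is tight. We prove that BIP is strictly better in the worst case as well. For nodes in the Euclidean plane and power requirements proportional to the $\alpha$th power of distance, the approximation ratio of BIP is at most 5.84 for every $\alpha\ge2$. For $\alpha=2$ it is at most $17/3$, and we raise the lower bound from 4.6 to 4.76. The upper bounds rest on an area inequality for Euclidean minimum spanning trees. This inequality shows that a point set in a disk has spanning tree weight near the maximum only if the center is almost isolated, a situation in which BIP benefits from reusing a transmission. The exact ratio of BIP remains open.

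Keywords: ad hoc networks; broadcasting; approximation ratio; minimum spanning tree; Delaunay triangulation

## 1 INTRODUCTION

Devices in a wireless ad hoc network usually run on batteries, and they relay messages for each other. One transmission is received by every device within range, so a transmitter pays only for its most distant recipient. The Minimum-Energy Multicast Problem (MEMP) asks for transmission powers of least total value that connect a source to a set of destinations. We consider the broadcast version, in which all other devices are destinations. This version is $\mathcal{NP}$-hard [4].

Two heuristics of Wieselthier et al. [14] have shaped the study of the problem. The MST heuristic orients a minimum spanning tree away from the source. The BIP heuristic grows a tree from the source, each time adding the node that requires the least additional power. BIP is designed to exploit transmissions that have already been paid for, and it performs well in practice. Using integer programming bounds, Bauer et al. [2] found it to be within about 31% of the optimum on average in random broadcast instances of up to 50 nodes.

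Worst-case analysis has not reflected this advantage. Let the nodes lie in the plane, and let the power requirements be squared distances. Constant ratios for the MST heuristic were proved by Clementi et al. [6] and Wan et al. [13]. The upper bound was subsequently brought to 12.15 [10], 7.45 [8] and 6.33 [11], and finally to 6 by Ambühl [1], matching a lower bound in [13]. The ratio of the MST heuristic is likewise 6 for every exponent $\alpha\ge2$.

These upper bounds carry over to BIP because its total power never exceeds the weight of a minimum spanning tree [13]. From below, Wan et al. [13] showed that the ratio of BIP is at least $13/3$ for $\alpha=2$, and Bauer et al. [3] improved this to 4.6. To our knowledge, it has remained open whether BIP has any worst-case advantage over the MST heuristic. The question concerns BIP itself: a different algorithm, due to Caragiannis et al. [5], has ratio 4.2.

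In this paper, we show that the advantage exists, and that it is uniform in the exponent. If $\rho_\alpha$ denotes the ratio of BIP for broadcasting in the plane, then

$$4.76\le\rho_2\le 17/3,\qquad \rho_\alpha\le5.84\quad\text{for all }\alpha\ge2 .$$

The upper bounds hold for every way of breaking ties. We do not determine $\rho_2$ exactly.

Several ingredients come from earlier work. Treating each disk of an optimal solution separately goes back to [6,13], and integrating a component count over distance thresholds is used in [8]. Comparing squared edge lengths with areas is the method of [1,8,11,13]. Our area inequality is modeled on the packing inequality of Oler [12] and its proof by triangulation due to Folkman and Graham [9]. Dense chains of nodes of negligible cost appear in the lower bounds of [3,13]. What we add is a remainder term in the area inequality, the resulting description of nearly extremal disks, and an argument that such disks cannot be expensive for BIP. The upper bounds do not rely on Ambühl's theorem.

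Section 2 fixes notation. The area inequality is proved in Section 3 and applied to a disk in Section 4. Sections 5 and 6 contain the upper and lower bounds, respectively, and Section 7 concludes.

## 2 PRELIMINARIES

An instance consists of a set $V$ of $n+1$ distinct points in the plane, a source $i_0\in V$, and an exponent $\alpha\ge2$. Node $i$ reaches node $j$ if its power $p_i$ is at least $c_{ij}=|i-j|^\alpha$. A power assignment is feasible if every node can be reached from $i_0$ along a path, and its cost is $\sum_i p_i$.

BIP starts with all powers zero and with only $v_0=i_0$ reached. In step $k=1,\dots,n$, it chooses a reached node $i$ and an unreached node $j$ minimizing $c_{ij}-p_i$. It then sets $p_i=c_{ij}$ and $v_k=j$. We denote the minimum by $\delta_k$. Since $j$ is a nearest unreached node to $i$, all increments $\delta_k$ are non-negative, and the cost of BIP is their sum. If $p^k$ is the power vector before step $k$, then

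$$\delta_k\le |v_a-v_m|^\alpha-p^k_{v_a}\qquad\text{for } a<k\le m. \tag{1}$$

We let $\rho_\alpha$ be the supremum of the cost of BIP divided by the optimal cost, over all instances and all ways of breaking ties.

Let $S$ be a finite planar set. Its *clusters at level* $r\ge0$ are the components of the graph joining points at distance at most $r$. Their number is $N(r)$. By Kruskal's algorithm, the sum of the squared edge lengths of a minimum spanning tree is

$$W(S)=\int_0^\infty 2r\,(N(r)-1)\,dr .$$

A *grouping* of $S$ specifies for each level $r$ a partition of $S$ into $M(r)$ unions of clusters, called groups, such that the partitions become coarser as $r$ grows. Its *weight* is $\int_0^\infty 2r(M(r)-1)\,dr$. The clusters themselves form a grouping of weight $W(S)$.

Suppose that a function $m(r)$ is non-increasing, takes non-negative integer values, and vanishes for $r\ge1$. Apart from its jump points, it is a sum of indicator functions of intervals $[0,e_i)$ with $e_i\le1$. Hence

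$$\int_0^\infty\alpha r^{\alpha-1}m(r)\,dr=\sum_i e_i^\alpha\le\sum_i e_i^2=\int_0^\infty 2r\,m(r)\,dr. \tag{2}$$

We write $x^+=\max\{x,0\}$ and $\kappa=\sqrt3/4$.

## 3 AN AREA INEQUALITY FOR MINIMUM SPANNING TREES

Assume that $S$ is not collinear, and fix a Delaunay triangulation of $S$. We use two standard properties (see, e.g., [7]):

- The two angles opposite an interior edge have sum at most $\pi$.
- The triangulation contains a minimum spanning tree.

All points of $S$ on the boundary of its convex hull are called *hull vertices*, and the edges on that boundary are called *hull edges*.

At level $r$, an edge of the triangulation is *short* if its length is at most $r$, and *long* otherwise. The short edges form a plane graph on $S$ whose components are the clusters. The *contour* of a cluster is the closed walk bounding the outer face of that component. Each step of a contour follows one side of an edge. That side is either *internal*, meaning that it borders a triangle, or it is the exterior side of a hull edge. Let $L(r)$ be the total length of the internal sides on all contours.

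A bounded face of the graph of short edges is *empty* if it encloses no cluster, so that it is simply connected. An empty face with $m$ triangles has $m-1$ long edges, called diagonals, and $m+2$ short sides. As $r$ grows, an empty face splits only into empty faces.

For a triangle $T$ with side lengths $d_1,d_2,d_3$, define

$$D_T(r)=\kappa r\Big(\sum_{i=1}^3\min\{d_i,r\}-2r\Big).$$

**Lemma 1** *Let $f$ be an empty face at level $r$ in which every triangle has a side of length at least $r$. Then the area of $f$ is at least $\sum_{T\subseteq f}D_T(r)$.*

**Proof.** Scale so that $r=1$. Call a triangle *large* if its circumradius $R$ exceeds $1/\sqrt3$.

Consider first a triangle that is not large, with $d_1\le d_2\le d_3$. The sine of its largest angle is $d_3/(2R)\ge\sqrt3/2$. Its area is therefore at least

$$\kappa d_1d_2\ge\kappa\big(\min\{d_1,1\}+\min\{d_2,1\}-1\big)=D_T(1).$$

Suppose next that $f$ is a single large triangle. Then $d_3=1$, and the angles $\psi_1,\psi_2$ at this side have sum less than $\pi/3$. If $a$ is the height over this side, then

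$$d_1+d_2-1=a\big(\tan(\psi_1/2)+\tan(\psi_2/2)\big)\le a/\sqrt3 .$$

Thus $D_T(1)\le a/4$, which is less than the area.

It remains to treat the large triangles of a face with at least two triangles. For a side of length $d$, write the opposite angle as $\pi/2-\xi$, so that $d=2R\cos\xi$. Put $\nu=2\kappa/\pi$ and

$$g_d(\xi)=\frac{d^2}{4}\tan\xi-\nu\xi .$$

In each triangle, the three values $\xi_i$ have sum $\pi/2$. The terms $(d_i^2/4)\tan\xi_i$ are the signed areas of the triangles joining the sides to the circumcenter. Consequently,

$$\operatorname{area}(T)-D_T(1)=\sum_{i=1}^3\big(g_{d_i}(\xi_i)+\kappa(1-d_i)^+\big). \tag{3}$$

For fixed $d$, the function $g_d$ is odd. Its derivative is $R^2-\nu$, which is positive when $R\ge1/\sqrt3$. We show that the sum of (3) over the large triangles is non-negative.

Consider a short side of a large triangle. The triangle also has a long side, so $\xi>0$. By monotonicity, it suffices to bound the corresponding term of (3) when $R=1/\sqrt3$. The opposite angle $\psi$ then lies in $[0,\pi/3]$, and the term equals

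$$\tfrac16\sin2\psi+\nu\psi-\tfrac12\sin\psi .$$

This function vanishes at $0$ and at $\pi/3$. Its second derivative $\sin\psi\,(\frac12-\frac43\cos\psi)$ is non-positive in between, so the term is non-negative.

Consider now a diagonal of length $d>1$. Let $\tilde g(\xi)=g_d(\xi)$ when $d/(2\cos\xi)>1/\sqrt3$, and let $\tilde g(\xi)=0$ otherwise. We claim that the odd function $\tilde g$ is non-decreasing. This is immediate if $d\ge2/\sqrt3$. Otherwise, the threshold $\xi_0=\arccos(\sqrt3d/2)$ lies in $[0,\pi/6]$, and

$$g_d(\xi_0)=\tfrac16\sin2\xi_0-\nu\xi_0\ge0,$$

because the middle expression is concave in $\xi_0$ and vanishes at $0$ and $\pi/6$. This proves the claim.

By the Delaunay property, the two triangles at the diagonal have parameters with $\xi+\xi'\ge0$. The diagonal thus contributes $\tilde g(\xi)+\tilde g(\xi')\ge0$ to the sum. □

**Theorem 2** *Let $S$ be a finite, non-collinear planar set whose convex hull has area $A$ and whose hull edges have lengths $b_e$. Then*

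$$2W(S)+\int_0^\infty L(r)\,dr\le\frac{4}{\sqrt3}A+\sum_e b_e^2 .$$

**Proof.** Let $r_T$ be the first level at which triangle $T$ lies in an empty face. All triangles of that face have the same value of $r_T$. Each of them has a side of length at least $r_T$, since otherwise it would have formed an empty face earlier. These faces partition the set of triangles, and Lemma 1 gives $A\ge\sum_TD_T(r_T)$.

Call $T$ *open* at the levels $r<r_T$. If $T$ has $j_T$ short sides of total length $s_T$, then $D_T'(r)=\kappa(2r(1-j_T)+s_T)$, except at finitely many levels. Hence

$$A\ge\kappa\int_0^\infty\sum_{T\text{ open}}\big(2r(1-j_T)+s_T\big)\,dr. \tag{4}$$

Fix $r$. Let there be $E$ short edges, $H$ long hull edges, $F_0$ empty faces and $F_1$ other bounded faces. The number of triangles is $2|S|-2$ minus the number of hull edges, and Euler's formula gives $|S|-E=N(r)-F_0-F_1$. Summing over all triangles, we obtain

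$$\sum_T(1-j_T)=2(|S|-E)-2-H=2(N(r)-1)-2F_0-2F_1-H .$$

Each empty face contributes $-2$. The sum over the open triangles is therefore $2(N(r)-1)-2F_1-H$.

The short sides of the open triangles are the internal sides of the contours, together with the outer boundaries of the $F_1$ non-empty bounded faces. Such a boundary surrounds a point $z$ of another cluster. Its edges have length at most $r$, and its vertices are farther than $r$ from $z$. It therefore stays at distance at least $\sqrt3r/2$ from $z$, and has length at least $\sqrt3\pi r>4r$. Thus $\sum_{T\text{ open}}s_T\ge L(r)+4rF_1$.

The integrand of (4) is consequently at least $4r(N(r)-1)-2rH+L(r)$. The integral of $2rH$ is $\sum_eb_e^2$, and the theorem follows. □

## 4 POINT SETS IN A DISK

In this section, $S$ is a finite, non-collinear subset of the closed unit disk. It contains the center $o$, which we take as origin, and at least one point of the unit circle. We use three parameters:

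- $b^*$ is the length of a longest hull edge.
- $\ell\le1$ is the first level at which the cluster of $o$ contains a hull vertex.
- If $\ell>0$, then $I$ denotes the cluster of $o$ at levels just below $\ell$, and $\sigma=\max_{x\in I}|x|$. If $\ell=0$, we put $\sigma=0$.

When $\ell>0$, the set $O=S\setminus I$ contains all hull vertices and has distance at least $\ell$ from $I$. A regular hexagon with its center has $W(S)=6$, $\ell=1$ and $\sigma=0$.

### 4.1 A Bound on the Weight of a Grouping

For $0\le b\le2$, define

$$\theta(b)=2\arcsin\frac b2,\qquad \mu=\frac{6.006}{\pi},\qquad Q(b)=\mu\,\theta(b)-\frac{2}{\sqrt3}\,b\sqrt{1-b^2/4}.$$

Let $\varphi(b)=(Q(b)-b)/2$ for $b>1$, and $\varphi(b)=0$ for $b\le1$.

**Lemma 3** *We have $Q(b)\ge b(1+b)/2$. The function $\varphi$ is non-decreasing and satisfies*

$$\varphi(b)\ge(b-1)^+/4,\qquad \varphi(b)\ge0.6b-0.652,\qquad \varphi(1.54)>0.34 .$$

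**Proof.** Let $q(b)=\frac{6\theta(b)}{\pi b}-\frac2{\sqrt3}\sqrt{1-b^2/4}-b$. In its power series, all coefficients of degree at least two are non-negative. Hence $q''\ge q''(0)=\frac1{2\pi}+\frac1{2\sqrt3}>0.44$. Moreover, $q(1)=0$, and $q'(1)=4\sqrt3/\pi-8/3$ lies between $-0.5$ and $-0.46$.

It follows that $q(b)\ge(1-b)/2$ for $b\ge1$. For $b\le1$,

$$q(b)\ge0.46(1-b)+0.22(1-b)^2\ge(1-b)/2-0.0019 .$$

Since $\mu-6/\pi>0.0019$ and $\theta(b)\ge b$, we get $Q(b)\ge b(1+b)/2$. This also gives the first bound on $\varphi$.

The power series of $Q$ has non-negative coefficients, so $Q(b)/b$ is increasing and $Q$ is convex. Thus $\varphi$ is non-decreasing, and it is convex on $(1,2]$. Evaluation gives $\varphi(1.28)>0.119$, $0.6<\varphi'(1.28)<0.61$ and $\varphi(1.54)>0.342$. The tangent at $1.28$ yields the second bound. □

Define

$$\Gamma(t)=\sigma(\ell-\sigma)^++\big(t-\max\{\ell,0.66\}\big)^++\tfrac32(1-t)+\varphi(b^*).$$

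**Proposition 4** *Let $b^*/2\le t\le1$, and consider a grouping in which all hull vertices belong to one group at level $t$. Its weight $W$ satisfies $W\le6.006-\Gamma(t)$. In particular, $W(S)\le6.006-\Gamma(1)$.*

**Proof.** For a hull edge with endpoints $p,p'$, let $b$ be its length, let $a$ be the distance from $o$ to its line, and let $\Delta=\big||p|-|p'|\big|\le b$. All sums below are over hull edges. Put $\Lambda(r)=L(r)+4r(N(r)-M(r))$. Since $A=\sum ab/2$, Theorem 2 gives

$$2W+\int_0^\infty\Lambda(r)\,dr\le\sum\Big(\frac2{\sqrt3}ab+b^2\Big). \tag{5}$$

We bound $\Lambda$ in three ranges of levels.

*(a) Levels $\sigma\le r<\ell$.* The cluster of $o$ is $I$, which contains no hull vertex. Its contour is entirely internal and contributes at least $2\sigma$ to $L(r)$.

*(b) Levels $r\ge\ell$.* Give each long hull edge the price $\Delta$, and each short hull edge the price $(\Delta+b)/2\ge\Delta$. We claim that $L(r)$ plus the sum of the prices is at least 2.

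Let $C$ be the cluster of $o$, and let $w$ be a point of $C$ of largest norm. If $|w|<1$, start at a hull vertex on the unit circle and follow the hull in both directions until $C$ is met. The edges passed are not on the contour of $C$, and their total price is at least $2(1-|w|)$. It remains to obtain $2|w|$ from the contour, and we may assume $w\ne o$.

Let $e=w/|w|$ and $F(z)=(|z|+z\cdot e)/2$. The contour passes through $w$, where $F=|w|$. It also meets the ray from $o$ in direction $-e$ at a point $y$, where $F=0$. Subdivide the contour at $y$. The absolute differences of $F$ between consecutive vertices then have sum at least $2|w|$.

Since $F$ is 1-Lipschitz, an internal side contributes at most its length to this sum. An exterior side that was not subdivided contributes at most its price. If the exterior side $pp'$ was subdivided, it contributes $F(p)+F(p')$, and we check that this too is at most the price.

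If $o$ is an endpoint, then $F(p)+F(p')=|F(p)-F(p')|$, and we are done. Otherwise, both $-e$ and $p+p'$ lie in the cone spanned by $p$ and $p'$. Name the endpoints so that $-e$ lies between $p+p'$ and $p'$. Then $-e\cdot(p+p')\ge(p+p')\cdot p'/|p'|$, and

$$2\big(F(p)+F(p')\big)\le|p|-|p'|+(p'-p)\cdot\frac{p'}{|p'|}\le\Delta+b .$$

This proves the claim.

*(c) Levels $r\ge t$.* We show that $\Lambda(r)$ is at least the total length of the long hull edges. Only clusters containing hull vertices are used, so this contribution can be added to that of (a).

Take a cluster, and add to it all long hull edges with both ends in that cluster. Each added edge borders the unbounded face, so each cuts off its own bounded face. The rest of the boundary of that face is a walk of internal contour sides joining the ends of the edge. These walks share no side. Hence $L(r)$ covers the lengths of all such edges.

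Suppose that $k$ clusters contain hull vertices. They lie in one group, so $N(r)-M(r)\ge k-1$. By planarity, no two clusters alternate around the hull in the pattern $C,C',C,C'$. A cyclic sequence on $k$ symbols without this pattern changes symbol at most $2(k-1)$ times. Indeed, some symbol occupies a single run, and deleting it removes at most two changes. Every hull edge has length at most $2t\le2r$, so the hull edges joining different clusters have total length at most $4r(N(r)-M(r))$.

We now insert these bounds in (5), using (b) only for $\ell^*\le r<t$, where $\ell^*=\max\{\ell,0.66\}$. Let $P$ be the integral of the price of an edge over this range. Then

$$2W+2\sigma(\ell-\sigma)^++2(t-\ell^*)^+\le\sum\Big(\frac2{\sqrt3}ab+b\min\{b,t\}+P\Big). \tag{6}$$

Because $(t-\ell^*)^+\le\kappa t\le\kappa b+(t-b)^+/2$, we have

$$P\le(t-\ell^*)^+\Delta+\tfrac12(b-\Delta)(t-b)^+\le\kappa b\Delta+\tfrac12b(t-b)^+. \tag{7}$$

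Let $a_0=\sqrt{1-b^2/4}$. Using $|p|+|p'|\ge b$ and $|p|,|p'|\le1$, we find

$$a_0^2-a^2=1-\frac{|p|^2+|p'|^2}{2}+\Big(\frac{|p|^2-|p'|^2}{2b}\Big)^2\ge\Delta-\frac{\Delta^2}2+\frac{\Delta^2}4\ge\frac34\Delta .$$

Hence $a_0-a\ge3\Delta/8$, which gives

$$\frac2{\sqrt3}ab\le\mu\theta(b)-Q(b)-\kappa b\Delta. \tag{8}$$

Furthermore,

$$Q(b)-b\min\{b,t\}\ge\frac{3}{2\pi}(1-t)\theta(b)+\tfrac12b(t-b)^++2\varphi(b). \tag{9}$$

For $b\le1$, this follows from Lemma 3 and $\theta(b)\le\pi b/3$. For $b>1$, the left-hand side equals $2\varphi(b)+b(1-t)$, and $\theta(b)\le\pi b/2$.

By (7)–(9), each term on the right of (6) is at most $\big(\mu-\frac3{2\pi}(1-t)\big)\theta(b)-2\varphi(b)$. Finally, $\sum\theta(b)\le2\pi$. To see this, erect a perpendicular half-strip outwards on each hull edge. The half-strips have disjoint interiors, and each contains an arc of the unit circle of length at least $\theta(b)$. Summation proves the first statement.

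The second statement follows because $S$ is a single cluster at level 1. □

### 4.2 Nearly Extremal Sets

The next result shows that if $W(S)>5.666$, then the center belongs to a small cluster far from all other points. Let

$$\ell_0(\sigma)=\sqrt{1-\sqrt3\sigma+\sigma^2}.$$

This function is convex, and $\ell_0\ge\max\{1/2,\,1-\sigma\}$.

**Proposition 5** *If $\Gamma(1)<0.34$, then $\ell>0.66$, $b^*<1.54$ and $\sigma<1/4$. Moreover,*

$$\ell^2\le1+\sigma^2-\sigma\sqrt{4-(b^*)^2}, \tag{10}$$

$$\Gamma(1)\ge1.826\,\sigma(1-\sigma)+(1-\sigma)(1-\sigma-\ell)^+. \tag{11}$$

**Proof.** The bounds on $\ell$ and $b^*$ follow from the definition of $\Gamma$ and Lemma 3. The other statements are immediate if $\sigma=0$, so assume $\sigma>0$.

Choose $x=\sigma e\in I$ with $|e|=1$. Every $p\in O$ satisfies $|p|\le1$ and $|p-x|\ge\ell$, and hence

$$p\cdot e\le c:=\frac{1+\sigma^2-\ell^2}{2\sigma}.$$

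The ray from $o$ through $x$ therefore leaves the hull at a point $y$ with $\sigma\le|y|\le c$. In particular, $\sigma\le c$, which means that $\sigma^2+\ell^2\le1$.

If $c\ge1$, then (10) holds. Otherwise, consider a hull edge through $y$. Its endpoints are at distance at least $\ell$ from $x$, whereas $|y-x|\le c-\sigma$. Its length is thus at least $2\sqrt{\ell^2-(c-\sigma)^2}=2\sqrt{1-c^2}$, and (10) follows again.

For $b\le1.54$, we have $\sqrt{4-b^2}\ge\sqrt3-(b-1)^+$. By (10) and Lemma 3,

$$\varphi(b^*)\ge\frac{(\ell^2-\ell_0^2)^+}{4\sigma}\ge(1-\sigma)(\ell-\ell_0)^+. \tag{12}$$

The second inequality uses $\ell+\ell_0\ge1$ and $4\sigma(1-\sigma)\le1$. Since

$$\Gamma(1)\ge1-\sigma^2-(1-\sigma)\ell+\varphi(b^*), \tag{13}$$

we obtain

$$\Gamma(1)\ge(1-\sigma)(1+\sigma-\ell_0)+(1-\sigma)(\ell_0-\ell)^+. \tag{14}$$

If $1/4\le\sigma\le0.7$, convexity gives $\ell_0\le0.942-0.592\sigma$. Then $\Gamma(1)\ge(1-\sigma)(0.058+1.592\sigma)$. This concave function exceeds $0.34$ at both ends of the interval, a contradiction.

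If $\sigma>0.7$, then $\ell_0^2<0.278$ and $\ell<0.715$. By (12), $\Gamma(1)\ge1-\ell+(\ell^2-0.278)/4>0.34$, again a contradiction.

Hence $\sigma<1/4$. In this range, convexity gives $\ell_0\le1-0.826\sigma$, and (14) implies (11). □

## 5 UPPER BOUNDS ON THE APPROXIMATION RATIO

### 5.1 Distributing the Cost of BIP

Fix a run of BIP. At level $r$, cut the sequence $v_0,\dots,v_n$ in front of every $v_k$ with $\delta_k>r^\alpha$, and call the resulting parts *blocks*. By (1), nodes in different blocks are more than $r$ apart. The number of blocks not containing the source equals the number of cuts. Its integral against $\alpha r^{\alpha-1}dr$ is therefore the cost of BIP.

Fix also an optimal solution, and represent each transmission by a closed disk. By optimality, each disk has a node on its boundary. Order the disks so that the first is centered at the source and every other center lies in an earlier disk.

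At each level, assign every block not containing the source to the first disk that it meets. Let $m_U(r)$ be the number of blocks assigned to the disk $U$, and define the *load* of $U$ as

$$\int_0^\infty\alpha r^{\alpha-1}m_U(r)\,dr .$$

The loads sum to the cost of BIP. It suffices to compare the load of each disk with its power. We scale so that $U$ is the unit disk with center $o$, and put $S=V\cap U$.

Each block meets $S$ in a union of clusters. The block containing $o$ is not assigned to $U$, since $o$ is the source or lies in an earlier disk. Hence $m_U\le N-1$, and by (2) the load is at most $W(S)$.

Call $U$ *critical* if $S$ is not collinear, $\Gamma(1)<0.34$, and $i_0\in I$.

**Lemma 6** *For every $\alpha\ge2$, a unit disk that is not critical has load at most $5.666$.*

**Proof.** If $S$ is collinear, then $W(S)\le2$. If $\Gamma(1)\ge0.34$, Proposition 4 applies. Assume therefore that $\Gamma(1)<0.34$ and $i_0\notin I$. By Proposition 5, $\ell>0.66$ and $\sigma<1/4$.

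Suppose that some $z\in O$ lies in an earlier disk. Then $m_U(r)$ is at most the number of clusters containing neither $o$ nor $z$. This number is non-increasing in $r$, is at most $N(r)-1$, and equals $N(r)-2$ for $r<\ell$. By (2), the load is at most $W(S)-\ell^2\le6.006-0.66^2<5.666$.

We complete the proof by showing that such a point $z$ exists. Suppose not. Tracing centers of earlier disks back from $o$ to the source, we find an earlier disk that contains a point of $I$ and has its center $x'$ outside $I$. Since $x'\notin O$, we have $|x'|>1$. The radius of this disk is at least $|x'|-\sigma$, so it contains the disk of radius $1-\sigma$ around $e=x'/|x'|$.

Every $p\in O$ thus satisfies $|p-e|\ge1-\sigma$ and $\ell\le|p|\le1$. Put $k=2\sigma-\sigma^2\le\ell$. The cosine of the angle between $p$ and $e$ is at most

$$\frac{|p|^2+k}{2|p|}\le\frac{1+k}2=:\cos\psi,$$

where $0<\psi\le\pi/3$. By concavity in $\sigma$,

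$$\sin\psi=(1-\sigma)\sqrt{1-(1-\sigma)^2/4}\ge0.866-0.684\sigma .$$

The hull edge crossing the ray from $o$ through $e$ subtends an angle of at least $2\psi$ at $o$. Hence $b^*\ge2\ell\sin\psi$. Lemma 3 and (13) now give

$$\Gamma(1)\ge0.348-\sigma^2+0.66\,(0.039+0.179\sigma).$$

The right-hand side is concave and exceeds $0.34$ at $\sigma=0$ and $\sigma=1/4$. This contradicts $\Gamma(1)<0.34$. □

In a critical disk, BIP must leave $I$ by a long transmission. That transmission makes every other node in the disk cheaper to reach. Define

$$h=\min\{\ell,1-\sigma\},\qquad \tau=\big((1+\sigma)^\alpha-h^\alpha\big)^{1/\alpha},\qquad t=\max\{0.77,\min\{1,\tau\}\}.$$

**Lemma 7** *For a critical unit disk, there is a number $W$ with $\ell^2\le W\le6.006-\Gamma(t)$ such that the load is at most*

$$\ell^\alpha+t^{\alpha-2}(W-\ell^2)\le W .$$

**Proof.** Let $v_k$ be the first node outside $I$ reached by BIP, and let $u\in I$ be the transmitter in step $k$. The node $v_k$ belongs to $O$ or lies outside $U$, so $|u-v_k|\ge h$. From then on, the power of $u$ is at least $h^\alpha$.

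All nodes of $O$ have index at least $k$ and lie within distance $1+\sigma$ of $u$. By (1), every step after step $k$ has increment at most $\tau^\alpha$ until all of $O$ has been reached. Hence $O$ lies in one block at level $\tau$. It also does so at level 1, and therefore at all levels $r\ge t$.

Consider the grouping obtained from the clusters by merging, at levels $r\ge t$, all clusters that meet $O$. Let $W$ be its weight. Each group lies within a block, so $m_U\le M-1$. Since $b^*<1.54\le2t$, Proposition 4 gives $W\le6.006-\Gamma(t)$.

Represent $M-1$ by numbers $e_i$ as in (2). If $\ell\le t$, then $M$ drops at level $\ell$, and $M(t)=1$. If $\ell>t$, then the groups at levels in $[t,\ell)$ are exactly $I$ and $O$, because $\sigma<t$. In both cases, one of the $e_i$ equals $\ell$ and the others are at most $t$. This gives the bound on the load. □

### 5.2 Quadratic Power Requirements

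**Theorem 8** *For broadcasting in the plane with $\alpha=2$, the approximation ratio of BIP satisfies $\rho_2\le5.666<17/3$.*

**Proof.** By Lemmas 6 and 7, it suffices to prove $\Gamma(t)\ge0.34$ for a critical disk. If $t=0.77$, then $\Gamma(t)\ge0.345$. Assume therefore that $t=\min\{1,\tau\}$. Proposition 5 gives $\sigma<1/4$ and

$$\Gamma(t)=\sigma(\ell-\sigma)+(t-\ell)^++\tfrac32(1-t)+\varphi(b^*)\ge\Gamma(1)+\tfrac12(1-t). \tag{15}$$

*Case 1: $\sigma\le0.18$ and $\ell\le1-\sigma$.* Here $t^2+\ell^2\le(1+\sigma)^2$, so $t+\ell\le\sqrt2(1+\sigma)$. Using $(t-\ell)^+\ge\frac{1.5+\sigma}2(t-\ell)$, we get

$$\Gamma(t)\ge1.5-\sigma^2-\frac{1.5-\sigma}{2}(t+\ell)\ge1.5-\sigma^2-\frac{(1.5-\sigma)(1+\sigma)}{\sqrt2}.$$

The last expression decreases in $\sigma$ and exceeds $0.36$ at $\sigma=0.18$.

*Case 2: $\sigma\le0.18$ and $\ell>1-\sigma$.* Here $t=2\sqrt\sigma$. Since $\sigma\ell+(t-\ell)^+\ge\sigma t$,

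$$\Gamma(t)\ge1.5-\sigma^2-2(1.5-\sigma)\sqrt\sigma .$$

This expression also decreases on $[0,0.18]$, and it exceeds $0.347$ at $\sigma=0.18$.

*Case 3: $0.18<\sigma<1/4$.* Put $\eta=1-\sigma-h=(1-\sigma-\ell)^+$. As $1-\sigma\le2\sqrt\sigma$,

$$\tau^2\le4\sigma+2(1-\sigma)\eta\le(2\sqrt\sigma+\eta)^2 .$$

Combining this with (11) and (15), and discarding the non-negative term $(\frac12-\sigma)\eta$, we obtain

$$\Gamma(t)\ge1.826\,\sigma(1-\sigma)+\tfrac12-\sqrt\sigma\ge1.826\,\sigma(1-\sigma)+0.265-1.064\sigma .$$

The second step uses $\sqrt\sigma\le0.235+1.064\sigma$. The final expression is concave and exceeds $0.341$ at $\sigma=0.18$ and $\sigma=1/4$. □

### 5.3 Larger Exponents

For large $\alpha$, the bound $\tau$ becomes weaker. On the other hand, a link of length $\ell<1$ becomes cheaper. The following proof balances the two effects.

**Theorem 9** *For broadcasting in the plane, $\rho_\alpha\le5.84$ for every $\alpha\ge2$.*

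**Proof.** By Lemma 6, it suffices to consider a critical unit disk. Suppose that its load exceeds $5.84$, and note that $5.84>6.006-1/6$. Proposition 4 gives $\Gamma(1)<1/6$. Lemma 7 gives $W>5.84$ and excludes $t=0.77$, so $t=\min\{1,\tau\}$.

Put $\varepsilon=1-h\ge\sigma$. We have $\varepsilon>0$, since otherwise $\tau=0$. We first show that

$$\varepsilon\le\Gamma(1)<1/6\qquad\text{and}\qquad|\ln\ell|\ge0.64\,\varepsilon. \tag{16}$$

If $\ell\le1-\sigma$, then $\ell=1-\varepsilon$, and both statements are clear. Otherwise $\varepsilon=\sigma$, and the first statement follows from (11). For the second, $\varphi(b^*)<1/6$ implies $b^*<1.365$ by Lemma 3. Then (10) gives $\ell^2\le1+\sigma^2-1.46\sigma\le1-1.29\varepsilon$.

For $\beta\ge2$, let $Z=(1-\varepsilon)^\beta$ and $T(\beta)=(1+\varepsilon)^\beta-Z$. The function $T$ is increasing, $T(2)=4\varepsilon<1$, and $t^\alpha\le\min\{1,T(\alpha)\}$.

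As long as $T(\beta)\le1$, we have $Z\ge9/16$. Indeed, $\ln(1+\varepsilon)\ge0.84|\ln(1-\varepsilon)|$ for $\varepsilon\le1/6$, so $Z<9/16$ would imply $(1+\varepsilon)^\beta>(16/9)^{0.84}>1+Z$. In this range of $\beta$, therefore, $(1+\varepsilon)^\beta\le1+Z\le25Z/9$, and

$$T'(\beta)\le Z\Big(\frac{25}9\ln(1+\varepsilon)-\ln(1-\varepsilon)\Big)\le\frac{34}9Z\varepsilon\le6\,\ell^\beta|\ln\ell| .$$

The middle step uses concavity in $\varepsilon$ of the expression in parentheses on $[0,1/6]$. The last step uses (16) and $\ell\ge1-\varepsilon$.

Integrate from $\beta=2$ until $\beta=\alpha$ or $T(\beta)=1$, whichever occurs first. This gives

$$t^\alpha\le4\varepsilon+6(\ell^2-\ell^\alpha). \tag{17}$$

Inequality (15) holds for every critical disk, and $W-\ell^2>4$. By Lemma 7 and (16), the load is at most

$$6.006-\big(\varepsilon+\ell^2-\ell^\alpha\big)-\Big(\tfrac12(1-t)+4(1-t^{\alpha-2})\Big).$$

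By (17), the first expression in parentheses is at least $t^\alpha/6$. The second is at least

$$\tfrac14\big((1-t^2)+(1-t^{\alpha-2})\big)\ge\tfrac14(1-t^\alpha).$$

The load is thus at most $6.006-1/6$, a contradiction. □

Both theorems remain valid when BIP is followed by a procedure that does not increase the total power, such as the sweep of [14].

## 6 A LOWER BOUND

The construction below lets BIP leave the optimal disk through a sequence of short transmissions. BIP is then led to pay for each remaining node on the boundary of the disk at a separate, distant location, where the transmission helps with none of the others. The result concerns BIP without post-processing.

**Theorem 10** *For broadcasting in the plane with $\alpha=2$, we have $\rho_2>4.76$.*

**Proof.** We describe twelve disjoint connected sets, called *pieces*. Identify real numbers with points on the first axis, and place the source at $0$. The first five pieces are

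$$[0,\tfrac1{80}],\qquad\{\tfrac18\},\qquad[\tfrac12,\tfrac58],\qquad\{\tfrac34\},\qquad[1,3]\cup\{z:|z|=3\}.$$

The other seven are radial *spokes*. Each has an angle $\psi$ and a value $g$, where $\psi_0=\arccos0.99$:

| $\psi$ | $\pm\psi_0$ | $\pm60^\circ$ | $\pm120^\circ$, $180^\circ$ |
|---|---|---|---|
| $g$ | $0.015$ | $3/4$ | $1$ |

Fix a small $\varepsilon>0$. A spoke runs from radius $1$ to radius $3-\sqrt{(1-\varepsilon)g}$.

Place $O(1/\eta)$ nodes on the pieces, with spacing at most $\eta$ and including all endpoints. Power 1 at the source reaches a node of every piece. Giving every other node power $\eta^2$ yields a feasible solution of cost $1+O(\eta)$.

In BIP, the steps with increment at most $\eta^2$ have total cost $O(\eta)$, so they change each power by $O(\eta)$. Any other step takes place only when each piece is completely reached or completely unreached. By compactness, as $\eta\to0$, a step entering a new piece approaches a minimizer of the incremental cost between the reached and the unreached pieces. In this limit, only the powers from earlier entering steps count. We determine the entering steps in order.

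Direct comparison shows that the first four minimizers are unique. They are

$$\tfrac1{80}\to\tfrac18,\qquad\tfrac18\to\tfrac12,\qquad\tfrac58\to\tfrac34,\qquad\tfrac34\to1,$$

with costs $81/6400$, $9/64$, $1/64$ and $1/16$. In the fourth step, a spoke at $\pm\psi_0$ would cost $0.0775>1/16$.

After these steps, each reached point $x\in[0,3/4]$ has limiting power

$$p_x\le\min\{x+x^2,\ (x-\tfrac12)^2\}.$$

The incremental cost from $x$ to the spoke at angle $\psi$ is $1+x^2-2x\cos\psi-p_x$. It is at least $1$ for $|\psi|\ge120^\circ$, and at least $3/4$ for $|\psi|=60^\circ$. For $|\psi|=\psi_0$, it is at least $0.75-0.98x\ge0.015$. In each case it is at least the value $g$ of the spoke.

The squared distance from a spoke to another spoke, or to $[1,3]$, is also at least its value $g$. This follows from

$$2-2\cos\psi_0=0.02,\qquad 2-2\cos(60^\circ-\psi_0)>\tfrac34,\qquad 2-2\cos60^\circ=1 .$$

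Hence the unique cheapest way into each spoke is across the gap from the circle, at cost $(1-\varepsilon)g$.

This remains true after other spokes have been entered. A transmitter on the circle at angle $\pm\psi_0$ has power below $0.015$ and squared distance more than $0.7$ from the spoke at $\mp\psi_0$. Every other pair of spokes is separated by more than $51^\circ$, which gives squared distance more than $5$ against a power of at most 1.

Letting first $\eta$ and then $\varepsilon$ tend to zero, we obtain

$$\rho_2\ge\frac{81}{6400}+\frac9{64}+\frac1{64}+\frac1{16}+0.03+\frac32+3=4.76140625 .\qquad\square$$

## 7 CONCLUSIONS

For broadcasting in the plane, BIP has a strictly smaller worst-case ratio than the MST heuristic, by at least 0.16 for every exponent $\alpha\ge2$. The proof explains the difference. A disk can carry spanning tree weight near 6 only if its center belongs to a small, isolated cluster. If the source lies outside that cluster, another transmission of the optimal solution accounts for part of the weight. If the source lies inside it, BIP makes one long transmission and reuses it.

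For $\alpha=2$, the ratio lies between 4.76 and $17/3$, and we do not expect either bound to be tight. The upper bound uses only the first transmission leaving the central cluster, and only through the distance to the farthest node of the disk. Accounting for the directions of the remaining nodes, and for later transmissions, is a natural next step. It is also open whether a similar separation holds in three dimensions, where Theorem 2 does not apply.

## References

[1] C. Ambühl, An optimal bound for the MST algorithm to compute energy efficient broadcast trees in wireless networks, Proceedings of ICALP, 2005, pp. 1139–1150.

[2] J. Bauer, D. Haugland, and D. Yuan, Analysis and computational study of several integer programming formulations for minimum-energy multicasting in wireless ad hoc networks, Networks 52 (2008), 57–68.

[3] J. Bauer, D. Haugland, and D. Yuan, New results on the time complexity and approximation ratio of the Broadcast Incremental Power algorithm, Inform Process Lett 109 (2009), 615–619.

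[4] M. Čagalj, J.-P. Hubaux, and C. Enz, Minimum-energy broadcast in all-wireless networks: NP-completeness and distribution issues, Proceedings of ACM MobiCom, 2002, pp. 172–182.

[5] I. Caragiannis, M. Flammini, and L. Moscardelli, An exponential improvement on the MST heuristic for minimum energy broadcasting in ad hoc wireless networks, IEEE/ACM Trans Netw 21 (2013), 1322–1331.

[6] A. E. F. Clementi, P. Crescenzi, P. Penna, G. Rossi, and P. Vocca, On the complexity of computing minimum energy consumption broadcast subgraphs, Proceedings of STACS, 2001, pp. 121–131.

[7] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars, Computational geometry: Algorithms and applications, 3rd edition, Springer, Berlin, 2008.

[8] M. Flammini, R. Klasing, A. Navarra, and S. Pérennes, Improved approximation results for the minimum energy broadcasting problem, Algorithmica 49 (2007), 318–336.

[9] J. H. Folkman and R. L. Graham, A packing inequality for compact convex subsets of the plane, Canad Math Bull 12 (1969), 745–752.

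[10] R. Klasing, A. Navarra, A. Papadopoulos, and S. Pérennes, Adaptive broadcast consumption (ABC), a new heuristic and new bounds for the minimum energy broadcast routing problem, Proceedings of Networking 2004, Lecture Notes in Computer Science 3042, Springer, Berlin, 2004, pp. 866–877.

[11] A. Navarra, Tighter bounds for the minimum energy broadcasting problem, Proceedings of WiOpt, 2005, pp. 313–322.

[12] N. Oler, An inequality in the geometry of numbers, Acta Math 105 (1961), 19–48.

[13] P.-J. Wan, G. Călinescu, X.-Y. Li, and O. Frieder, Minimum-energy broadcast routing in static ad hoc wireless networks, Wireless Networks 8 (2002), 607–617.

[14] J. E. Wieselthier, G. D. Nguyen, and A. Ephremides, On the construction of energy-efficient broadcast and multicast trees in wireless networks, Proceedings of IEEE INFOCOM, 2000, pp. 585–594.
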